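# The Cost of Convexity in Exact Stochastic Second Order Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehouachi and Kasmi found a closed-form Newton direction for a feed-forward network with penalized states and one training pattern. That direction need not descend, and the usual repairs replace the Hessian $H$ by $|H|$ or $H+\mu I$. We study the cost of these repairs, counted in products of the weight matrices or their transposes with vectors.

Consider a non-degenerate network of depth $n$ whose nonzero Hessian eigenvalues have moduli in a known interval of endpoint ratio $\kappa$. We compute the saddle-free direction to relative error $\varepsilon$ with $O(n\sqrt\kappa\log(1/\varepsilon))$ products. Our main result is a matching worst-case lower bound against all adaptive randomized algorithms, for $n\ge3$, large $\kappa$ and small $\varepsilon$. It holds on leaky ReLU networks with layer-dependent penalties and width $O(\kappa\log^2(1/\varepsilon))$.

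We also show that a continuous spectral adjustment $f(H)$ can be applied exactly to the gradient with a width-independent number of products if and only if $f$ is a Laurent polynomial. For positive definite damping on sufficiently wide networks with one hidden layer, Chebyshev iteration is already optimal.

## Key Contributions

All results concern one pattern, non-degenerate networks and the product model of Section 2.

- The Hessian pseudo-inverse applied to any vector at the cost of one backpropagation;
- The worst-case cost $\Theta(n\sqrt\kappa\log(1/\varepsilon))$ of the saddle-free direction on wide networks of depth $n\ge3$;
- A classification of the continuous spectral adjustments whose exact cost is bounded;
- The worst-case cost of positive definite damping on wide networks with one hidden layer.

## 1 Introduction

Backpropagation is cheap because it uses each weight matrix only twice, once forward and once backward. A second-order method competes with it only if it uses the weights a small number of times. It must also handle negative curvature, which can send the Newton step uphill. With $G$ the gradient and $^+$ the pseudo-inverse, the two classical remedies are the damped direction $(H+\mu I)^{-1}G$ and the saddle-free direction $|H|^+G$ of Dauphin et al. [2].

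Methods that use the full Hessian fall into two families. Direct methods eliminate the layers one after another [3, 4]. They solve the damped system exactly, but they read every weight and factor dense blocks. Hessian-free methods [5, 6] use only products with $H$, and approach the saddle-free direction through Lanczos iterations or series [2, 7, 8]. The Chebyshev guarantee for this family is $O(\kappa\log(1/\varepsilon))$ Hessian products.

Mehouachi and Kasmi [1] opened a third route. For one pattern, their second-order Lagrangian, the Sifrian, yields an exact Newton direction from quantities that backpropagation has already computed. They also give sign-corrected and damped formulas. These modify a layer-wise identity satisfied by the Newton direction, rather than $H$ itself, and they rescale the blocks of $G$. It is natural to ask whether the true saddle-free and damped directions could be made just as cheap.

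Known lower bounds do not decide this. They go back to Nemirovski and Yudin [9], and Chewi et al. [10] developed a method for randomized algorithms. The closest result is that of Dereziński, Epperly and Meyer [11]: a general linear system needs $\Omega(\kappa\log(1/\varepsilon))$ products, and a positive definite one needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$. Here the matrix is structured, the right-hand side is tied to it, and each layer can be accessed separately. The closed form of [1] shows that bounds for general matrices can fail completely in this setting.

The table gives the answer, with $Q=\sqrt\kappa\log(1/\varepsilon)$. The lower bounds involving $Q$ assume that $\kappa$ and $1/\varepsilon$ exceed absolute constants and that widths of order $Q^2$ are allowed.

| Direction | Products after backpropagation |
|---|---|
| Newton, exact [1] | $0$ |
| Saddle-free, error $\varepsilon$, depth $n\ge3$ | $\Theta(nQ)$ (Theorems 2 and 5) |
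| $f(H)G$, exact, $f$ continuous | bounded in the width iff $f$ is a Laurent polynomial (Theorem 6) |
| Damped, error $\varepsilon$, $n=2$, $H+\mu I\succ0$ with condition number at most $\kappa$ | $\Theta(Q)$ (Theorem 7) |

For the saddle-free direction, the structure found in [1] therefore improves the Hessian-free dependence on $\kappa$ by a square root, and by no more.

Two tools are borrowed. The gain from using both a matrix and its inverse is the principle of extended Krylov subspaces [12]. Confining an algorithm to a Krylov space by rotations comes from [9, 10]; see also [11] and Shamir's version presented in [13]. The main new step is a deep network whose own gradient forces a separate hard computation in a constant fraction of its layers.

Section 2 fixes the model and Section 3 gives the algorithm. Section 4 prepares the lower bounds, Section 5 proves the main one, and Section 6 treats other spectral adjustments. Each numbered statement closes the derivation that proves it.

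## 2 Feed-Forward Networks and the Cost of a Direction

### 2.1 The network and its gradient

For an input $x_0$ and a label $x^\star$, we use the network and the fully regularized cost of [1]:

$$a_k=W_kx_{k-1}+\beta_k,\qquad x_k=F(a_k)\in\mathbb R^{d_k},\qquad J=\frac{\lambda_n}2\|x_n-x^\star\|^2+\sum_{k=1}^{n-1}\frac{\lambda_k}2\|x_k\|^2 .$$

Here $\lambda_k\ge0$ and $\lambda_n>0$. A direction is written $(N_k,\eta_k)_{k=1..n}$ and measured in the Euclidean norm.

With $D_k=\operatorname{diag}F'(a_k)$, the gradient is $G=(g_kx_{k-1}^T,g_k)_k$, where

$$g_n=\lambda_nD_n(x_n-x^\star),\qquad g_k=D_k\left(W_{k+1}^Tg_{k+1}+\lambda_kx_k\right).\tag{1}$$

Put $\Lambda_k=\lambda_kI+\operatorname{diag}\big(F''(a_k)g_k/F'(a_k)^3\big)$, with entrywise operations. We call the network **non-degenerate** if:

- $F$ is $C^2$ near every entry of every $a_k$, with nonzero slope there;
- $g_k\ne0$ for $k\ge2$;
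- $\Lambda_n$ is invertible, which is automatic for piecewise linear $F$.

A **standard** network is a non-degenerate leaky ReLU network with all $\lambda_k>0$. Such networks meet the hypotheses of [1], and all our lower bounds hold on them.

### 2.2 Counting products

An algorithm receives $F$, the label, and all the $\lambda_k,\beta_k,a_k,x_k,g_k$ for free. It learns more about the weights only through **products** $v\mapsto W_kv$ or $v\mapsto W_k^Tv$. It may choose $k$ and $v$ adaptively. All other computation is free, and arithmetic is exact.

The cost is the largest number of products made. A randomized algorithm must succeed with probability at least $2/3$ on each instance. Backpropagation, the Sifrian formulas and Hessian-free methods all fit this model.

The matrix $f(H)$ applies $f$ to the nonzero eigenvalues of $H$ and vanishes on its kernel. The **saddle-free problem** is the following. Given $\rho$ and $\kappa$ such that all nonzero eigenvalues have moduli in $[\rho/\kappa,\rho]$, find $\hat S$ with

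$$\|\hat S-S\|\le\varepsilon\|S\|,\qquad S=|H|^+G .$$

Rescaling $J$, we always take $\rho=\sqrt\kappa$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## 3 Beyond the Newton Direction: the Pseudo-Inverse

### 3.1 A factorization with a sparse inverse

We first put the Hessian factorization of [1] in coordinates where it can be inverted on any vector. Let $T$ map a direction to

$$u_k=N_kx_{k-1}+\eta_k\quad(1\le k\le n),\qquad v_k=N_{k+1}^Tg_{k+1}\quad(1\le k<n).$$

Move the parameters along a line in this direction. The derivatives $\zeta_k=\dot x_k$ and $\ddot x_k$ vanish for $k=0$ and satisfy

$$D_k^{-1}\zeta_k-W_k\zeta_{k-1}=u_k,\qquad D_k^{-1}\ddot x_k-W_k\ddot x_{k-1}=2N_k\zeta_{k-1}+D_k^{-1}F''(a_k)\dot a_k^2 .\tag{2}$$

Multiply the second identity by $g_k^T$, sum over $k$ and use (1). This eliminates the $\ddot x_k$ from $\ddot J$:

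$$\ddot J=\sum_{k\le n}\zeta_k^T\Lambda_k\zeta_k+2\sum_{k<n}v_k^T\zeta_k .\tag{3}$$

In the variables $(\zeta,v)$, this form has a block diagonal matrix $M$. Its blocks are $\Lambda_n$ and, for $k<n$,

$$\begin{pmatrix}\Lambda_k&I\\I&0\end{pmatrix},\qquad\text{with inverse}\quad\begin{pmatrix}0&I\\I&-\Lambda_k\end{pmatrix}.$$

Let $L:(\zeta,v)\mapsto(u,v)$ be the invertible map given by (2), and put $K=LM^{-1}L^T$. Then $H=T^TK^{-1}T$. In variables $(p,r)$ dual to $(u,v)$, the quadratic form of $K$ is

$$\sum_{k<n}\Big[2r_k^T\big(D_k^{-1}p_k-W_{k+1}^Tp_{k+1}\big)-r_k^T\Lambda_kr_k\Big]+p_n^T(D_n\Lambda_nD_n)^{-1}p_n .\tag{4}$$

With $r_0=0$, we have $T^T(p,r)=(p_kx_{k-1}^T+g_kr_{k-1}^T,\;p_k)_k$. This map is injective because $g_k\neq0$ for $k\ge2$. Hence $\Gamma=TT^T$ is positive definite, with quadratic form

$$\sum_{k\le n}\Big[(1+\|x_{k-1}\|^2)\|p_k\|^2+2(g_k^Tp_k)(x_{k-1}^Tr_{k-1})+\|g_k\|^2\|r_{k-1}\|^2\Big].\tag{5}$$

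Each block of $\Gamma$ is diagonal plus rank at most two. So $T^+=T^T\Gamma^{-1}$ and its transpose can be applied in linear time without any product. Since $T$ has full row rank and $G=T^T(g,0)$, we obtain

$$H^+=T^+K(T^+)^T,\qquad H^+G=T^+\nu,\qquad \nu=K(g,0).\tag{6}$$

Applying $K$ or $K^{-1}$ uses $W_k$ and $W_k^T$ once each, for $k\ge2$. This proves the following.

**Proposition 1.** *On a non-degenerate network, $G$ lies in the range of $H$. Both $H$ and $H^+$ can be applied to any vector with $2(n-1)$ products and $O(1)$ arithmetic operations per parameter. Hence $f(H)G$ costs at most $4j(n-1)$ products when $f$ is a Laurent polynomial with exponents in $[-j,j]$.*

### 3.2 Gaining a square root

For a nonzero eigenvalue $t$, put $s=(t+1/t)^2$, as in Newton's iteration for the matrix sign [14]. Then

$$s\in[4,4\kappa],\qquad |t|^{-1}=(1+t^{-2})\,s^{-1/2}.$$

Let $\mathcal C$ be the Chebyshev polynomial of degree $m$ for $[4,4\kappa]$, and compare

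$$s^{-1/2}=\frac2\pi\int_0^\infty\frac{dy}{s+y^2}\qquad\text{with}\qquad P(s)=\frac2\pi\int_0^\infty\frac{1-\mathcal C(s)/\mathcal C(-y^2)}{s+y^2}\,dy .$$

The function $P$ is a polynomial of degree less than $m$. Its relative error on $[4,4\kappa]$ is at most $1/|\mathcal C(0)|\le2e^{-2m/\sqrt\kappa}$. The Laurent polynomial $(1+t^{-2})P((t+1/t)^2)$ has exponents in $[-2m,2m]$, so Proposition 1 applies.

**Theorem 2.** *For $\kappa\ge2$ and $0<\varepsilon\le1/2$, a deterministic algorithm solves the saddle-free problem on every non-degenerate network with at most $8n\lceil\frac12\sqrt\kappa\log(2/\varepsilon)\rceil$ products.*

## 4 Hiding a Matrix in the Weights

### 4.1 Planted pairs of layers

We now show that few products can only build low-degree polynomials of a hidden matrix.

Fix $m\ge1$ and distinct positive nodes $s_0,\dots,s_{m+1}$. Let $\Phi(h)=\sum_i\pm\alpha_ih(s_i)$ be the divided difference at these nodes, scaled so that the $\alpha_i>0$ sum to one and $h(s_0)$ has a plus sign. It vanishes on polynomials of degree at most $m$. Define

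$$\mathcal E=\mathbb R^{m+2}\otimes\mathbb R^{4m+2},\qquad A=\operatorname{diag}(\sqrt{s_i})\otimes I,\qquad w=\sum_i\sqrt{\alpha_i}\,e_i\otimes e_1 .\tag{7}$$

A *reference network* is a non-degenerate network with $F=\mathrm{id}$, all $\lambda_k>0$, and $x_k\ne0$ for $k\ge1$. Its layers $a$ and $b=a+1$ form a *planted pair* if:

- both layers are $\mathbb R\oplus\mathcal E$, and $W_b$ is the direct sum of a scalar and $A$;
- $W_a^T$ and, if present, $W_{b+1}$ vanish on $\mathcal E$;
- the $\mathcal E$-components of $x_a,g_a,\beta_a$ are multiples of $w$;
- the $\mathcal E$-components of $x_b,g_b,\beta_b$ lie in the span of $A^{-1}w$ and $Aw$.

Draw independent orthogonal matrices $O_k$, uniformly subject to $O_kx_k$ being a positive multiple of the all-ones vector, and let $O_0=I$. Replace $W_k,\beta_k,x^\star$ by $O_kW_kO_{k-1}^T,\ O_k\beta_k,\ O_nx^\star$.

All pre-activations are now positive, so $F$ can be replaced by the leaky ReLU without changing $J$ locally. The result is a standard network, which we call the *rotated network*. Its Hessian and gradient are those of the reference network, transported by an isometry.

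Run an algorithm on the rotated network, and let it end by naming one vector $O_a\hat v_a$ for each planted pair. We sample the rotations only as they are needed, in the manner of [15]. At each moment, $O_k$ has been sampled on a subspace $U_k$, and the $O_k$ are conditionally independent and uniform among their orthogonal extensions. Initially $U_k=\operatorname{span}(x_k,g_k,\beta_k)$, which determines all the free data. Two things can then happen.

1. The algorithm submits a vector in layer $k$, as a query or a final answer. If it has a component orthogonal to $O_kU_k$, the preimage of that component has a uniform direction in $U_k^\perp$. We sample this direction by projecting a fresh standard Gaussian vector, which is thereby added to $U_k$.
2. A product returns a vector in layer $k$. Its reference coordinates are already determined. We add it to $U_k$ and sample its image.

Fix a planted pair, and suppose that fewer than $m$ products involve $W_a,W_b,W_{b+1}$. At most $m$ Gaussian vectors are then used in each of the two layers. Regard the Gaussian sequences as drawn in advance. Let $Z_i$ be spanned by the components, in the $i$-th eigenspace of $A$, of the first $m$ vectors of both sequences. The space $Z=\bigoplus_i Z_i$ is invariant under $A$.

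Put $V_j=\{P(A^2)w:\deg P\le j\}$. After $j$ of these products, the $\mathcal E$-components of $U_a$ lie in $V_{j+1}+Z$, and those of $U_b$ lie in $A^{-1}V_{j+1}+Z$. This holds for $j=0$ by definition. It persists because $W_b$ and $W_b^T$ act on $\mathcal E$ as $A$, while answers from $W_a$ and $W_{b+1}^T$ have no $\mathcal E$-component. Therefore

$$\hat v_a^{\mathcal E}\in P(A^2)w+Z\qquad\text{for some $P$ of degree at most }m .$$

Let $\pi_i$ be the squared distance from $e_i\otimes e_1$ to $Z_i$. For any real function $h$, Cauchy–Schwarz gives

$$\|\hat v_a^{\mathcal E}-h(A^2)w\|^2\ \ge\ \sum_i\alpha_i\pi_i\big(h(s_i)-P(s_i)\big)^2\ \ge\ \frac{\Phi(h)^2}{\sum_i\alpha_i/\pi_i}.$$

Each $Z_i$ is a uniform subspace of dimension $2m$ in dimension $4m+2$. Thus $\pi_i\sim\mathrm{Beta}(m+1,m)$ and $\mathbb E[1/\pi_i]=2$. By Markov's inequality, the denominator is at most $200$ with probability at least $0.99$.

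A smaller space suffices against a deterministic algorithm. Take $\mathcal E=\mathbb R^{m+2}\oplus Z$ with $Z=\mathbb R^{4m+2}$, and set $A=\operatorname{diag}(\sqrt{s_i})\oplus I$ and $w=\sum_i\sqrt{\alpha_i}e_i$. While the pair has received fewer than $m$ products, $U_a$ and $U_b$ have dimension at most $m+2$. In step 1 we may therefore use a vector of $Z\setminus U_k$ instead of a Gaussian one. The same inequality follows with all $\pi_i=1$.

**Lemma 3.** *In this sampling, each planted pair has an event of probability at least $0.99$ on which the following holds. If fewer than $m$ products involve $W_a,W_b,W_{b+1}$, then for every $h$,*

$$\|\hat v_a^{\mathcal E}-h(A^2)w\|\ge|\Phi(h)|/15 .$$

*For a deterministic algorithm one can take $\dim\mathcal E=5m+4$, and a single choice of rotations gives this conclusion for all pairs.*

### 4.2 Choosing the nodes

Let $m\ge R\ge2$ and $\tau=m/R$. We take one isolated node together with the Chebyshev extrema of $[2,R^2]$:

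$$s_0=1,\qquad s_{j+1}=2+(R^2-2)\sin^2\frac{j\pi}{2m}\quad(j=0..m).\tag{8}$$

Let $l_i$ be the Lagrange basis for $s_1,\dots,s_{m+1}$, and put $\mathcal T=\sum_i|l_i(1)|$. Then

$$\Phi(h)=\frac{h(1)-\sum_il_i(1)h(s_i)}{1+\mathcal T}.$$

The numbers $l_i(1)$ alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at its extrema. Hence

$$\mathcal T=\cosh\Big(m\operatorname{arccosh}\Big(1+\frac2{R^2-2}\Big)\Big)\le e^{C\tau}.$$

The interpolation error formula for $1/(s+u)$ gives

$$\phi(u):=\Phi\Big(\frac1{s+u}\Big)=\frac1{(1+\mathcal T)(1+u)}\prod_{i\ge1}\frac{s_i-1}{s_i+u}.$$

For $-1\le u\le5$, the number $s_{j+1}+u$ is within constant factors of $1+j^2/\tau^2$. On this interval, the logarithmic derivative of the product therefore lies between $-C\tau$ and $-c\tau$. The product equals $1$ at $u=-1$, and $s_1=2$. We have shown the following.

**Lemma 4.** *For the nodes (8), the function $(1+u)(2+u)\phi(u)$ is positive and decreasing on $u\ge0$. For $0\le u\le u'\le5$,*

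$$\phi(u)\ge e^{-C\tau},\qquad\phi(u')\le e^{-c\tau(u'-u)}\phi(u).$$

## 5 The Saddle-Free Direction: a Matching Lower Bound

### 5.1 The network

Use the nodes (8). Let $n\ge3$, and cut the last $3B$ layers into $B=\lfloor n/3\rfloor$ blocks of three consecutive layers $(a,b,\ell)$. Layers of types $a$ and $b$ are $\mathbb R\oplus\mathcal E$. All other layers, including the input, are $\mathbb R$. The coordinate $\mathbb R$ of a layer is its *carrier*, with unit vector $e$.

Take $F=\mathrm{id}$ and $x^\star=0$. In each block, set

$$x_a=(0,w),\quad x_b=0,\quad x_\ell=1,\qquad\lambda_a=\lambda_b=0,\quad\lambda_\ell=1,$$

$$W_b=1\oplus A,\qquad W_\ell=e^T,\qquad W_{\ell+1}=0\ \text{ if }\ell<n .$$

Set $x_0=1$ and $W_1=0$. A layer $k\ge1$ before the first block has $x_k=1$, $\lambda_k=0$ and $W_{k+1}=e$. The biases are $\beta_k=x_k-W_kx_{k-1}$. The vanishing states and penalties will be perturbed in Section 5.4.

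By (1), $g_k=e$ for all $k$, so the network is non-degenerate. By (5), the eigenvalues of $\Gamma$ lie between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$, hence in $(1/3,3)$.

The vector $\nu$ in (6) equals $1$ at $p_n$ and at each $r_\ell$ with $\ell<n$, and is zero elsewhere. Thus

$$\|\nu\|^2=B,\qquad\|S\|^2=\|H^+G\|^2<3B .\tag{9}$$

By (4), $K$ is a direct sum of two kinds of matrices. The carrier summands are invertible and belong to a fixed finite list, because $W_{\ell+1}=0$ separates the blocks. Each block also contributes

$$\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad X=\begin{pmatrix}I&0\\-A&I\end{pmatrix},\qquad\|X^{\pm1}\|\le1+R .$$

The nonzero eigenvalues of $H$ are the eigenvalues of $\Gamma^{1/2}K^{-1}\Gamma^{1/2}$. Their moduli therefore lie in $[1/(C_1R),C_1R]$ for an absolute constant $C_1$, independent of the depth. We fix $R=\sqrt\kappa/(2C_1)$.

### 5.2 The planted components

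We have $S=\operatorname{sign}(H^+)H^+G$, and $\operatorname{sign}t=\frac2\pi\int_0^\infty\operatorname{Re}(t-iy)^{-1}dy$. From (6),

$$(H^+-iy)T^T=T^+(K-iy\Gamma).$$

Consequently,

$$S=T^TY_*,\qquad Y_*=\frac2\pi\int_0^\infty\operatorname{Re}Y(y)\,dy,\qquad Y(y)=(K-iy\Gamma)^{-1}\nu ,\tag{10}$$

and the integral converges absolutely.

For every complex vector $v$, we have $|\operatorname{Im}v^*(K-iy\Gamma)v|\ge y\|v\|^2/3$. So $K-iy\Gamma$ and all its principal submatrices have inverses of norm at most $3/y$. In particular,

$$\|Y(y)\|\le3\sqrt B/y,\qquad\|Y'(y)\|\le27\sqrt B/y^2 .\tag{11}$$

Write $Y(y)=(p,r)$ and $z=iy$. Bars denote carrier components and tildes denote $\mathcal E$-components. Let $\theta_j(y)=\bar p_b$ in block $j$. By (4) and (5), the $\mathcal E$-rows of $(K-z\Gamma)Y=\nu$ in that block are

$$\tilde r_a=2z\tilde p_a,\qquad\tilde p_a-A\tilde p_b=z(\tilde r_a+\theta_jw),\qquad\tilde r_b-A\tilde r_a=2z\tilde p_b,\qquad\tilde p_b=z\tilde r_b .$$

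Put $\omega=y+\frac1{2y}$ and $u(y)=2\omega^2$. Elimination gives $\tilde p_b=iA\tilde r_a/(2\omega)$, and then

$$\tilde p_a=i\omega\,\theta_j\,(A^2+u)^{-1}w,\qquad\tilde r_a=-2y\omega\,\theta_j\,(A^2+u)^{-1}w .\tag{12}$$

The function $u$ has its minimum $4$ at $y_0=1/\sqrt2$. The planted components of $Y_*$ are thus superpositions of resolvents of $A^2$. We must rule out cancellation between them.

### 5.3 The carrier excites many blocks

Take $y=y_0$, so that $z^2=-1/2$. Once the $\theta_j$ are regarded as given, the other carrier coordinates split into independent segments. Between block $j$ and the next block, whose layers are primed, the rows are

$$\theta_j-\bar p_\ell=z\bar r_b,\qquad\bar r_\ell-\bar r_b=z\bar p_\ell,\qquad\bar p_\ell-\bar r_\ell-z(\bar r_\ell+\bar p_{a'})=1,$$

$$\bar r_{a'}=z(2\bar p_{a'}+\bar r_\ell),\qquad\bar p_{a'}-\theta_{j+1}=z\bar r_{a'} .$$

First solve the segments with all the $\theta_j$ replaced by zero. There are three cases.

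- Between two blocks, $\bar r_\ell=\frac32\bar r_b$, $\bar r_{a'}=\frac34z\bar r_b$ and $\bar r_b=-(\frac32+\frac{17}8z)^{-1}$.
- In the last block, the rows are $-\bar p_n=z\bar r_b$ and $(1-z)\bar p_n-\bar r_b=1$. They give $\bar r_b=-(\frac32+z)^{-1}$.
- The initial segment has a zero right-hand side, so $\bar r_a=0$ in the first block.

Put $c_0=|\frac32+\frac{17}8z|^{-1}$. In every block, these solutions satisfy $|\bar r_b|\ge c_0$ and $|\bar r_a|\le\frac34c_0$. The segment matrices have inverses of norm at most $3/y_0$. Hence the true solution satisfies, in block $j$,

$$|\bar r_b-\bar r_a|\ge c_0/4-C\big(|\theta_{j-1}|+|\theta_j|+|\theta_{j+1}|\big),$$

where $\theta_0=\theta_{B+1}=0$.

The remaining row of the block is $\bar r_b-\bar r_a=z(2\theta_j+w^T\tilde r_a)$, and (12) gives $|w^T\tilde r_a|\le|\theta_j|$. Therefore $|\theta_{j-1}|+|\theta_j|+|\theta_{j+1}|\ge c$ for every $j=1..B$. It follows that at least $B/3$ blocks have $|\theta_j(y_0)|\ge c$.

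To control the other values of $y$, put

$$E_j=\int_{1/2}^1|\theta_j'(y)|^2dy+\int_0^\infty\frac{|\theta_j(y)|}{\omega^2}dy .$$

By (11), $\sum_j|\theta_j'(y)|^2\le CB/y^4$ and $\sum_j|\theta_j(y)|\le3B/y$. Since $\int_0^\infty dy/(y\omega^2)$ is finite, $\sum_jE_j\le CB$. At most $B/6$ blocks can have $E_j$ above a sufficiently large constant. So at least $B/6$ blocks satisfy

$$|\theta_j(y_0)|\ge c,\qquad E_j\le C .$$

We call these blocks *good*.

In a good block, choose $\psi=-\omega\operatorname{Im}\theta_j$ or $\psi=-2y\omega\operatorname{Re}\theta_j$, whichever has the larger modulus at $y_0$. By (10) and (12), the corresponding component $\tilde p_a$ or $\tilde r_a$ of $Y_*$ is $h_j(A^2)w$, where

$$h_j(s)=\frac2\pi\int_0^\infty\frac{\psi(y)\,dy}{s+u(y)},\qquad\Phi(h_j)=\frac2\pi\int_0^\infty\psi(y)\,\phi(u(y))\,dy .$$

On $[1/2,1]$ we have $|\theta_j(y)-\theta_j(y_0)|\le(E_j|y-y_0|)^{1/2}$. So there is an absolute $\Delta\in(0,1/2]$ such that $\psi$ has constant sign and $|\psi|\ge c$ wherever $u(y)\le4+2\Delta$. By Lemma 4, this interval contributes at least $c\,\phi(4+\Delta)$ in modulus.

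Outside this interval, Lemma 4 gives $\phi(u)\le42\,\phi(4+2\Delta)/u^2$. Also $|\psi|\le2\omega^2|\theta_j|$, so $\int_0^\infty|\psi|/u^2\,dy\le E_j$. Hence, once $\tau$ exceeds an absolute constant $\tau_0$,

$$|\Phi(h_j)|\ \ge\ c\,\phi(4+\Delta)-C\phi(4+2\Delta)\ \ge\ \phi(4+\Delta)\big(c-Ce^{-c\tau\Delta}\big)\ \ge\ e^{-C_2\tau},\tag{13}$$

with $C_2$ absolute.

### 5.4 Adding up the layers

Replace every zero penalty by a small $\xi>0$ and every $x_b$ by $\xi e$, and recompute the biases. In each block, the $\mathcal E$-components are then:

- $w,\ \xi w,\ w$ for $x_a,\ g_a,\ \beta_a$;
- $0,\ 0,\ -Aw$ for $x_b,\ g_b,\ \beta_b$.

We obtain a reference network with $B$ planted pairs. The rank of $H$ equals the size of $K$ on every non-degenerate network, so $S$ and $Y_*$ are continuous at $\xi=0$. Choose $\xi$ so small that the spectral promise holds, $\Gamma\succeq I/3$, $\|S\|^2\le3B$, and $Y_*$ moves by at most $e^{-C_2\tau}/30$.

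Suppose that an algorithm with at most $Bm/24$ products returns $\hat S$ on the rotated network. From $\hat S$ and the free data it can form $\hat Y=(T^+)^T\hat S$, an operation that commutes with the rotations. Success implies

$$\|\hat Y-Y_*\|^2\le3\|\hat S-S\|^2\le9B\varepsilon^2 .\tag{14}$$

In each good block, apply Lemma 3 to the component of $\hat Y$ selected in Section 5.3. Different blocks involve disjoint sets of weight matrices. Thus at most a quarter of the good blocks receive $m$ or more products.

By Markov's inequality, with probability at least $0.96$ the event of Lemma 3 fails in at most a quarter of the good blocks. At least $B/12$ good blocks then remain. By (13), each has error at least $e^{-C_2\tau}/30$, so

$$\|\hat Y-Y_*\|^2\ge cB\,e^{-2C_2\tau}.$$

Take $m=\lceil R\log(1/\varepsilon)/(2C_2)\rceil$. For $\varepsilon$ below an absolute constant, we have $\tau\ge\max(1,\tau_0)$, and the right-hand side is at least $cB\varepsilon>9B\varepsilon^2$. This contradicts (14), so the algorithm fails with probability at least $0.96$.

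Sections 5.1–5.3 apply unchanged to the smaller space $\mathcal E$ of Lemma 3. We have proved the main result.

**Theorem 5.** *There are absolute constants $c,C,\kappa_0,\varepsilon_0>0$ with the following property. Let $n\ge3$, $\kappa\ge\kappa_0$, $0<\varepsilon\le\varepsilon_0$ and $Q=\sqrt\kappa\log(1/\varepsilon)$. Every randomized algorithm that solves the saddle-free problem on all standard networks of depth $n$ and width at most $CQ^2$ needs at least*

$$c\,n\sqrt\kappa\,\log(1/\varepsilon)$$

*products. For deterministic algorithms, width at most $CQ$ suffices.*

Theorem 2 is therefore optimal in depth, conditioning and accuracy simultaneously.

For deterministic algorithms, the dependence on the width is settled too. Under the same hypotheses, and at maximal width $d$ above an absolute constant, the cost is $\Theta(n\min\{d,Q\})$. Indeed, $nd$ products reveal all the weights. When $d<CQ$, the lower bound follows by decreasing $\kappa$ and increasing $\varepsilon$ until $CQ=d$.

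## 6 Applications to Other Spectral Adjustments

### 6.1 A network with one hidden layer

Take $n=2$, $F=\mathrm{id}$, and both layers equal to $\mathbb R\oplus\mathcal E$, for arbitrary nodes. Set

$$x_0=0,\quad x_1=0,\quad x_2=e,\qquad W_1=0,\quad W_2=0\oplus A .$$

Given $\gamma>0$, choose the label so that $g_2=\gamma A^{-1}w/\|A^{-1}w\|$. Then $g_1=Ag_2$ is a positive multiple of $w$.

Use the orthonormal coordinates $(\eta_1,\eta_2,N_2^Tg_2/\gamma)$ on the range of $H$. By (3), $H$ is there a direct sum of matrices

$$H_s=\begin{pmatrix}\lambda_1+\lambda_2s&\lambda_2\sqrt s&\gamma\\\lambda_2\sqrt s&\lambda_2&0\\\gamma&0&0\end{pmatrix},$$

where $s$ is a node, or $s=0$ for the carrier. In a summand with $s>0$, the gradient is the corresponding coordinate of $g_1$ times $\mathbf g_s=(1,s^{-1/2},0)^T$. Expanding the determinant and two cofactors gives

$$\chi_s(t):=\det(t-H_s)=(t-\lambda_2)(t^2-\lambda_1t-\gamma^2)-\lambda_2st^2,\qquad e_1^T(t-H_s)^{-1}\mathbf g_s=\frac{t^2}{\chi_s(t)}.$$

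When the roots are simple, the $\eta_1$-component of $f(H)G$ is therefore $h_f(A^2)g_1$, with

$$h_f(s)=\sum_{\chi_s(t)=0}\frac{t^2f(t)}{\chi_s'(t)}.\tag{15}$$

Replacing $x_1$ by $\xi e$ gives a reference network with one planted pair. As before, the rank is constant. So $f(H)G$ is continuous at $\xi=0$ whenever $f$ is continuous near the nonzero spectrum.

This example also explains why we do not use the eigenvalue list of [1, Section 5]. That list gives $\lambda_1,\lambda_2,-\gamma^2/\lambda_1$ for every $A$, whereas $\|H_s\|\ge\lambda_2s$. It is derived through a congruence, which preserves the signs of eigenvalues but not their sizes.

### 6.2 Which adjustments have a closed form

Let $0<\mu\le\infty$, and let $f$ be continuous on $\mathcal D=(-\mu,\infty)\setminus\{0\}$. Suppose that $q$ products suffice to compute $f(H)G$ exactly on all standard networks with $n=2$ and nonzero spectrum in $\mathcal D$.

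For $0<\delta<\mu$, choose $\lambda_1=\delta$, $\lambda_2=2\delta$ and $\gamma^2=2\delta^2$. Then

$$\chi_s(t)=(t-2\delta)^2(t+\delta)-2\delta st^2 .$$

For $s>0$, this polynomial has one root in each of $(-\delta,0)$, $(0,2\delta)$ and $(2\delta,\infty)$. The roots of $\chi_0$ also lie in $\mathcal D$, so the networks of Section 6.1 are admissible for small $\xi$.

By Proposition 1, each of the functions $f_j(t)=t^{j-2}f(t)$, $j=0,1,2$, can be applied to $G$ with $q+4$ products. Take $m=q+5$. If $\Phi(h_{f_j})\ne0$ for some nodes, Lemma 3 would force a nonzero error with probability at least $0.99$ for small $\xi$. All these divided differences therefore vanish, and each $h_{f_j}$ is a polynomial on $(0,\infty)$.

The quotient $(\chi_s(t)-\chi_s(t'))/(t-t')$ is a polynomial, which we write as $\sum_{j=0}^2P_j(s,t)\,t'^{\,j}$. At two roots of $\chi_s$, it equals $\chi_s'(t)$ if they coincide and zero otherwise. By (15), every root $t$ satisfies

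$$f(t)=\sum_{j=0}^2P_j(s,t)\,h_{f_j}(s).$$

Each $t>-\delta$ other than $0$ and $2\delta$ is a root for $s=(t-2\delta)^2(t+\delta)/(2\delta t^2)>0$. Substituting this value and using continuity at $2\delta$, we find that $f$ is a Laurent polynomial on $(-\delta,\infty)\setminus\{0\}$. These Laurent polynomials agree as $\delta$ increases to $\mu$. Proposition 1 supplies the converse.

**Theorem 6.** *Let $0<\mu\le\infty$, and let $f$ be continuous on $\mathcal D=(-\mu,\infty)\setminus\{0\}$. For networks whose nonzero Hessian spectrum lies in $\mathcal D$, the following are equivalent:*

1. *A randomized algorithm computes $f(H)G$ exactly on all standard networks with $n=2$, using a bounded number of products.*
2. *A deterministic algorithm computes $f(H)G$ exactly on all non-degenerate networks, using $O_f(n)$ products.*
3. *$f$ is a Laurent polynomial.*

In particular, there is no closed form of bounded cost for $1/|t|$, or for $1/(t+\mu)$ and $(t^2+\mu^2)^{-1/2}$ with $0<\mu<\infty$.

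### 6.3 The cost of damping

Rescale $J$ so that $\mu=1$. Take $\lambda_1=\lambda_2=\gamma=1$ and the nodes (8), with $R^2=\kappa/8$ and $\kappa\ge64$.

The matrix $H_s+I$ is the sum of $H_0+I$, whose spectrum lies in $(1/3,3)$, and a positive semidefinite matrix of norm $s$ in the first coordinate together with off-diagonal terms. To bound it, we write it instead as

$$H_s+I=\begin{pmatrix}2&0&1\\0&1&0\\1&0&1\end{pmatrix}+s\,\mathbf g_s\mathbf g_s^T .$$

The first term has spectrum in $(1/3,3)$, and the second is positive semidefinite of norm $s+1$. Hence the spectrum of $H+I$ lies strictly inside $[1/4,\kappa/4]$. Direct multiplication shows that

$$(H_s+I)^{-1}\mathbf g_s=\frac1{s+2}\,(1,s^{-1/2},-1)^T .$$

The damped direction thus has norm less than $\|g_1\|$, and its $\eta_1$-component is $(A^2+2)^{-1}g_1$. For small $\xi$, Lemmas 3 and 4 show that fewer than $m$ products leave a relative error of at least $\phi(2)/30\ge e^{-Cm/R}$, with probability at least $0.99$. For small $\varepsilon$, this exceeds $\varepsilon$ when $m=\lceil cR\log(1/\varepsilon)\rceil$.

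**Theorem 7.** *There are absolute constants $c,C,\kappa_0,\varepsilon_0>0$ with the following property. Let $\mu>0$, $\kappa\ge\kappa_0$, $0<\varepsilon\le\varepsilon_0$ and $Q=\sqrt\kappa\log(1/\varepsilon)$. Consider standard networks with $n=2$, width at most $CQ^2$, and the spectrum of $H+\mu I$ in $[\mu/4,\kappa\mu/4]$. Every randomized algorithm that computes $(H+\mu I)^{-1}G$ to relative error $\varepsilon$ on these networks needs at least $cQ$ products.*

Chebyshev iteration attains $O(Q)$ without using $H^+$. For this problem, the exact inverse improves the worst-case cost by at most a constant factor.

## 7 Conclusion and Future Work

In the product model, the single-pattern closed form of [1] extends to every Laurent polynomial of the Hessian and to no other continuous spectral adjustment. On sufficiently wide networks of depth at least three, approximating the saddle-free direction costs $\Theta(\sqrt\kappa\log(1/\varepsilon))$ backpropagations in the worst case.

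These bounds concern spectral adjustments in the Euclidean metric. They do not exclude cheap descent directions of other kinds, such as the rescaled gradients of [1], and they are not lower bounds on training time. The planted weights of Section 5 have norm of order $\sqrt\kappa$, and it would be useful to know the cost when depth alone causes the poor conditioning. We also leave open whether width $O(Q)$ suffices in Theorem 5 against randomized algorithms.
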